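\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{bm}
\usepackage{xspace}
\usepackage{mdframed}

\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}

\newcommand{\ep}{\varepsilon}
\newcommand{\gridmap}{\textsc{Grid MAP}\xspace}
\DeclareMathOperator{\OPT}{OPT}

\title{Strips Are Optimal for Approximate MAP Assignment
       on Grids by Pure Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We prove that a subgraph of the square grid with treewidth at most $t \geq 1$
  and $n \geq t^2$ vertices has at most $2n - t - \lceil n/t \rceil$ edges.
A strip of width $t$ attains the bound.
From this we determine how far the approximation scheme of Fox-Epstein, Levin
  and Meierfrankenfeld for Markov Random Fields with nonnegative weights can be
  improved on grids by pure dynamic programming, that is, by
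  $(\max,+)$ circuits.
For fixed $0 < \ep < 1/2$, large $N$ and any number $L$ of labels, the smallest
  such circuit that approximates the MAP value on the $N \times N$ grid within
  a factor $1-\ep$ has size $\Theta(N^2 L^{\lceil 1/(2\ep) \rceil + 1})$.
The lower bound is specific to this model and needs no complexity assumption.
\end{abstract}

\section{Introduction}

Many labeling tasks in computer vision are posed as maximum a posteriori (MAP)
  assignment in a pairwise Markov Random Field on the pixel grid.
With nonnegative weights, the optimization problem is:

\begin{mdframed}[nobreak=true]
  \noindent \gridmap{}
  \begin{description}
    \item[Instance:]\
      \begin{itemize}
        \item the $N \times N$ grid graph $(V,E)$,
        \item a set of $L$ labels,
        \item a table $\phi_v(\cdot) \geq 0$ for each $v \in V$,
        \item a table $\psi_{uv}(\cdot,\cdot) \geq 0$ for each $uv \in E$.
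      \end{itemize}
    \item[Solution:] a label $x_v$ for each $v \in V$.
    \item[Maximize:]
      \[
        H(\bm{x}) = \sum_{v \in V} \phi_v(x_v)
                  + \sum_{uv \in E} \psi_{uv}(x_u,x_v).
      \]
  \end{description}
\end{mdframed}
We write $\OPT$ for the maximum.

Fox-Epstein, Levin and Meierfrankenfeld~\cite{FLM} gave a
  $(1-\ep)$-approximation for this problem on all planar graphs.
Following Baker~\cite{baker}, they delete a small share of the edges and solve
  the rest exactly by dynamic programming.
The exponent of $L$ in their time bound is $4/\ep$, and they report an exponent
  of $1/\ep$ for their implementation on grids.
Their stereo example has $16$ labels, so each unit of the exponent is expensive.
We ask how small it can be made.

The first step is to find out how many edges must be deleted.
Cutting the grid into strips of width $t$ leaves treewidth at most $t$ and
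  loses about a $1/(2t)$ fraction of the edges.
One might hope to do better with pieces that bend, branch or have holes.
Our main result rules this out.

\begin{theorem}\label{thm:main}
  Let $t \geq 1$ and $n \geq t^2$.
  The maximum number of edges in an $n$-vertex subgraph of the square grid
    $\mathbb{Z}^2$ with treewidth at most $t$ is
  \[
    2n - t - \lceil n/t \rceil .
  \]
\end{theorem}

This gives the exact asymptotic price of treewidth $t$, whether it is paid in
  edges or in vertices.

\begin{corollary}\label{cor:damage}
  Let $1 \leq t \leq N$.
  If deleting $m$ vertices and $e$ edges from the $N \times N$ grid leaves a
    graph of treewidth at most $t$, then
  \[
    (2t+1)\,m + t\,e \;\geq\; (N-t)^2 .
  \]
  Conversely, it suffices to delete at most $N^2/(2t+1)$ vertices,
    or at most $N^2/t$ edges.
\end{corollary}

The algorithm of~\cite{FLM} ends by scoring its candidate assignments on the
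  whole graph, where deleted edges may still contribute.
In the worst case this recovers almost nothing, whichever subgraphs are tried.

\begin{corollary}\label{cor:example}
  For $t \geq 1$ and $N \geq \max\{t,2\}$ there is an instance of \gridmap{},
    with $L$ depending on $N$ and $t$, that has the following property.
  If $\bm{x}$ is optimal for some spanning subgraph of treewidth at most $t$,
    then $H(\bm{x}) \leq (1 - \frac{1}{2t} + \frac{3}{N}) \OPT$.
\end{corollary}

A dynamic program need not follow a tree decomposition, and it may drop
  different edges for different assignments.
The standard model that allows for this is the \emph{$(\max,+)$ circuit},
  also called a pure dynamic program~\cite{JS}.
Its inputs are table entries and real constants, and every other gate takes the
  maximum or the sum of two earlier gates.
Its \emph{size} is the number of gates, inputs included.
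For given $N$ and $L$, we call a circuit \emph{sound} if its output is at most
  $\OPT$ on every instance.
A family of sound circuits \emph{achieves} $1-\ep$ if on every instance some
  member outputs at least $(1-\ep)\OPT$.

The best subproblem value in~\cite{FLM} is computed by one such circuit,
  once each $\phi_v$ is counted at a single place in the decomposition.
A family models an algorithm that first inspects the instance at no charge,
  for example to choose the edges to delete, and then runs one circuit.

\begin{theorem}\label{thm:dp}
  Fix $0 < \ep < 1/2$ and $a \geq 0$, and let $t = \lceil 1/(2\ep) \rceil$.
  \begin{enumerate}
    \item For all $N$ and $L$, a single sound $(\max,+)$ circuit of size
          $O(t N^2 L^{t+1})$ achieves $1-\ep$ for \gridmap{}.
    \item There are $\kappa > 0$ and $N_0$, depending only on $\ep$ and $a$,
          such that for all $N \geq N_0$ and all $L$, every family of at most
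          $2^{aN^2}$ sound $(\max,+)$ circuits that achieves $1-\ep$ has a
          member of size at least $\kappa N^2 L^{t+1}$.
  \end{enumerate}
\end{theorem}

Part~1 is the usual shifting argument, applied in both directions.
The contribution is Part~2.
Within this model, the leading term $1/\ep$ of the exponent on grids can be
  halved and cannot be reduced further.

\subsection{Outline}

Section~\ref{sec:prior} describes related results and the ideas we borrow.
Section~\ref{sec:tw} proves Theorem~\ref{thm:main}, and
  Section~\ref{sec:dp} proves Theorem~\ref{thm:dp}.
Section~\ref{sec:conclusions} discusses what remains open.
The two corollaries follow from Section~\ref{sec:tw} by short arguments,
  which are in the appendix.

\section{Prior Work}\label{sec:prior}

The closest earlier work on the combinatorial question is by
  Eppstein~\cite{Eppstein}.
He determined, up to constant factors, the largest grid minor, and hence the
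  treewidth, that must survive when a given number of vertices is deleted from
  a grid.
Dvo\v{r}\'ak and Sereni~\cite{DS} study this trade-off for planar graphs and
  other classes under the name of fractional fragility.
Romero, Wrochna and \v{Z}ivn\'y~\cite{RWZ} show that fractional
  treewidth-fragility yields approximation schemes for any number of labels.
In our setting a constant factor in the treewidth changes the running time
  polynomially, so bounds up to constant factors do not answer the question.

The two extremes of the problem are classical.
For $t=1$, the vertex part of Corollary~\ref{cor:damage} says that a smallest
  feedback vertex set contains about a third of the grid; see
  Luccio~\cite{Luccio}.
With no restriction on the treewidth, Harary and Harborth~\cite{HH} showed that
  $n$ vertices span at most $2n - \lceil 2\sqrt{n} \rceil$ grid edges.
Their bound is the answer in the range $n \leq t^2$, and Theorem~\ref{thm:main}
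  supplies the rest.
Counting rows and columns is the familiar way to prove their bound, and to bound
  the treewidth of the intact grid.
Our proof starts from the same objects.

For general algorithms, Marx~\cite{Marx} proved nearly tight lower bounds on
  planar approximation schemes under the Exponential Time Hypothesis.
C\'aceres, Kisfaludi-Bak and Odak~\cite{CKO} showed under its gap version that
  shifting is optimal for constraint satisfaction on grids, up to an unspecified
  constant factor in the exponent.
The subexponential algorithms for 3-SAT announced in 2026 contradict both
  hypotheses; see~\cite{afterETH}.
This adds to the interest of unconditional bounds.

Lower bounds for $(\max,+)$ circuits by exchanging parts of parse trees go back
  to Jerrum and Snir~\cite{JerrumSnir}.
Jukna and Seiwert~\cite{JS} developed the theory for approximation, and we
  handle constants by scaling as they do.
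Komarath, Pandey and Rahul~\cite{KPR} showed that treewidth plus one is the
  exponent for \emph{exact} monotone computation of the homomorphism polynomial
  of a fixed graph.
We use their idea of reading a tree decomposition off a parse tree.
To gain the factor $N^2$ we use the restriction to a blockwise-dense
  distribution of G\"o\"os et al.~\cite{GLMWZ}.

\section{Bounded Treewidth Subgraphs of the Grid}\label{sec:tw}

Let $G$ be a subgraph of $\mathbb{Z}^2$, not necessarily induced, with $n$
  vertices and treewidth at most $t$.
A \emph{horizontal segment} is a maximal horizontal path of $G$, possibly a
  single vertex.
\emph{Vertical segments} are defined likewise.
Each vertex $v$ lies on one horizontal segment $h(v)$ and one vertical segment
  $c(v)$.
If there are $s$ segments in all, then
\begin{equation}\label{eq:edges}
  |E(G)| = 2n - s .
\end{equation}
A \emph{pair} always means one horizontal and one vertical segment.
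A pair is \emph{crossing} if its segments share a vertex, and \emph{disjoint}
  otherwise.
There are exactly $n$ crossing pairs, so $n \leq s^2/4$.
We will show that
\begin{equation}\label{eq:key}
  n \leq t(s-t) \qquad \text{whenever } s \geq 2t .
\end{equation}

We use the description of treewidth by elimination orders~\cite{BFKKT}.
Given a linear order on the vertices, let $R_v$ be the vertex set of the
  component containing $v$ in the subgraph induced by $\{u : u \leq v\}$.
Let $S_v$ be the set of vertices outside $R_v$ that have a neighbor in $R_v$.
The treewidth is at most $t$ if and only if some order has $|S_v| \leq t$ for
  all $v$.
Fix such an order and put $X_v = S_v \cup \{v\}$.
Every vertex of $S_v$ comes after $v$.
The following facts are immediate from the definitions.
\begin{description}
  \item[(F1)] If $v < w$ and $R_v$ meets $R_w$, then $R_v$ lies within one
    component of $R_w - w$.
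  \item[(F2)] A path that meets $R_v$ and avoids $S_v$ lies in $R_v$.
    If it also avoids $v$, it lies within one component of $R_v - v$.
  \item[(F3)] A component of $R_v - v$ with last vertex $u$ equals $R_u$,
    and $v \in S_u$.
    So the component is adjacent to at most $t-1$ vertices of $S_v$.
\end{description}

Call a pair \emph{linked} if both of its segments meet $X_v$ for some $v$.
Every crossing pair is linked.
Call a vertex $v$ \emph{full} if it is the last vertex of both $h(v)$ and
  $c(v)$, and $S_v$ meets $t$ horizontal segments and $t$ vertical segments.

The proof has two steps.
A counting argument gives~\eqref{eq:key} with an error of one for each full
  vertex.
A geometric argument then finds, for each full vertex, a separate linked pair
  that does not cross.

\begin{lemma}\label{lem:count}
  If $s \geq 2t$ and there are $f$ full vertices,
    then at most $t(s-t) + f$ pairs are linked.
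\end{lemma}
\begin{proof}
Suppose that segments $\sigma$ and $\tau$ both meet $X_v$.
Let $w$ be the last vertex of $\sigma$, and suppose that the last vertex of
  $\tau$ is not earlier than $w$.
Then $v \leq w$ and $R_v \cup \sigma$ is connected,
  so $R_v \subseteq R_w$.
Hence $\tau$ meets $R_w \cup S_w$.
By (F2), either $\tau$ meets $S_w$, or $\tau \subseteq R_w$ and $w$ is also the
  last vertex of $\tau$.

List the segments in the order of their last vertices.
A tie can occur only between $h(w)$ and $c(w)$ for some $w$.
If such a $w$ is not full, then $S_w$ meets fewer than $t$ segments of one
  direction, and we list first the segment of the other direction.
If $w$ is full, we break the tie arbitrarily.

Charge each linked pair to whichever of its segments is listed first.
A segment with last vertex $w$ is charged at most once for each perpendicular
  segment meeting $S_w$, and once more if it comes first in a tie.
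So it is charged at most $t$ times, except that one segment at each full vertex
  may be charged $t+1$ times.
The last $2t$ segments are charged only for pairs among themselves, and there
  are at most $t^2$ such pairs.
The total is at most $t(s-2t) + f + t^2$.
\end{proof}

For the second step we put the drawing in general position.
Shift each segment perpendicular to itself by less than $1/3$, so that no two
  segments are collinear.
Each vertex $v$ moves to the intersection of the lines of $h(v)$ and $c(v)$,
  and the order of the vertices along each segment is unchanged.

For a pair $(h,c)$, let $P$ be the point where the lines of $h$ and $c$ meet.
If the pair is crossing, $P$ is the common vertex.
If it is disjoint, $P$ is a vertex of neither segment, and at least one of the
  two segments lies entirely on one side of $P$.
Indeed, before the shift one of them missed the corresponding lattice point,
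  and so lay on one side of it at distance at least $1$.

For a vertex $u \neq P$ of $h$ or $c$, the \emph{ray from $u$} consists of all
  vertices of that segment lying strictly on the same side of $u$ as $P$.
A ray may be empty, and it may extend past $P$.
A nonempty ray is a path that contains a neighbor of $u$.

We say that $(h,c)$ is \emph{split at $v$} if there are vertices
  $u \in h \cap S_v$ and $u' \in c \cap S_v$, both different from $P$, whose
  rays are nonempty and lie in different components of $R_v - v$.
A split pair is linked.
It is also disjoint, since a common vertex would lie in both rays.

\begin{lemma}\label{lem:split}
  Suppose that $(h,c)$ is split at $v$.
  \begin{enumerate}
    \item The ray from any vertex of $h$ or $c$ outside $R_v$ meets $R_v$.
    \item The pair is not split at any other vertex.
  \end{enumerate}
\end{lemma}
\begin{proof}
Let $u \in h$ be as in the definition, and let $y \in h \setminus R_v$.
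Then $y$ is not in the ray from $u$, so either $y = u$ or $u$ lies between $y$
  and $P$.
Thus the ray from $y$ contains the ray from $u$, and it meets $R_v$.
The same argument applies to $c$.

For the second claim, suppose that the pair is split at both $v$ and $w$,
  where without loss of generality $v < w$.
One of the two segments lies entirely on one side of $P$.
Every nonempty ray in that segment contains the end nearest to $P$, so this end
  belongs to both $R_v$ and $R_w$.
By (F1), $R_v$ lies within one component of $R_w - w$.
The vertices of $S_w$ are outside $R_v$, so by the first claim all of their rays
  meet this component.
This contradicts the splitting at $w$.
\end{proof}

\begin{lemma}\label{lem:full}
  For each full vertex $v$, at least one of the following holds.
  \begin{enumerate}
    \item Some pair is split at $v$.
    \item There is $u \in S_v$ such that $(h(u),c(v))$ or $(h(v),c(u))$
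          is disjoint and is not split at any vertex.
  \end{enumerate}
\end{lemma}
\begin{proof}
Suppose that neither holds.
Since $v$ is full, $|S_v| = t$ and $h(v), c(v) \subseteq R_v$.
The $t+1$ vertices of $X_v$ therefore lie on distinct horizontal segments and on
  distinct vertical segments.
In particular, each vertex of $S_v$ lies in one of the four open quadrants
  around $v$.
Removing $v$ from $h(v)$ and $c(v)$ leaves four \emph{arms}, some of which may
  be empty.
Let $C_\uparrow$, $C_\downarrow$, $C_\leftarrow$ and $C_\rightarrow$ be the
  components of $R_v - v$ containing the respective arms, when those arms are
  nonempty.

Let $u \in S_v$ lie above $v$, and consider the pair $(h(u),c(v))$.
The ray from $v$ is the upper arm.
The ray from $u$ is the part of $h(u)$ that points toward the vertical line
  through $v$.
We claim that these two rays meet a common component of $R_v - v$.
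If the pair is crossing, both rays contain the common vertex.
Otherwise the pair is split at some vertex $v'$, because the second alternative
  fails.
Then $c(v)$ meets $S_{v'}$, which gives $v' < v$.
Also $c(v)$ meets $R_{v'}$, so by (F1) the set $R_{v'}$ lies within one component
  of $R_v - v$.
Neither $u$ nor $v$ is in $R_{v'}$, so both rays meet $R_{v'}$ by
  Lemma~\ref{lem:split}.
This proves the claim.

Both rays avoid $X_v$, so by (F2) both lie in $C_\uparrow$.
The other three directions are symmetric.
For every $u \in S_v$ we obtain:
\begin{itemize}
  \item The part of $h(u)$ pointing toward the vertical line through $v$ is
        nonempty.
        It lies in $C_\uparrow$ if $u$ is above $v$,
        and in $C_\downarrow$ if $u$ is below $v$.
  \item The part of $c(u)$ pointing toward the horizontal line through $v$ is
        nonempty.
        It lies in $C_\leftarrow$ if $u$ is left of $v$,
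        and in $C_\rightarrow$ if $u$ is right of $v$.
\end{itemize}
In each case the named component is adjacent to $u$.

By (F3), no component is adjacent to all of $S_v$.
So $S_v$ is not entirely above, below, left or right of $v$, and hence it meets
  two opposite quadrants.
After a reflection, we may take $u \in S_v$ in the upper right and
  $u' \in S_v$ in the lower left.
All four arms are then nonempty.

The lines of $h(u)$ and $c(u')$ meet in the upper left quadrant.
For this pair, the ray from $u$ lies in $C_\uparrow$ and the ray from $u'$ lies
  in $C_\leftarrow$.
No pair is split at $v$, so $C_\uparrow = C_\leftarrow$.
In the same way, the pair $(h(u'),c(u))$ gives $C_\downarrow = C_\rightarrow$.

Now $C_\uparrow$ is adjacent to every vertex of $S_v$ outside the lower right
  quadrant, so by (F3) that quadrant contains some $y' \in S_v$.
Likewise, the upper left quadrant contains some $y \in S_v$.
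The lines of $h(y)$ and $c(y')$ meet in the upper right, and this pair gives
  $C_\uparrow = C_\rightarrow$.
So the four components coincide, and this one component is adjacent to all of
  $S_v$.
That contradicts (F3).
\end{proof}

The two steps now combine.

\begin{proof}[of Theorem~\ref{thm:main}]
Assign to each full vertex $v$ a pair given by Lemma~\ref{lem:full}.
Every assigned pair is linked and disjoint.
Moreover, the pair determines $v$.
If it is split, then $v$ is the only vertex at which it is split,
  by Lemma~\ref{lem:split}.
If it is not, then one of its segments has last vertex $v$ and the other meets
  $S_v$, so $v$ is the earlier of their last vertices.
Hence at least $f$ linked pairs are disjoint.
By Lemma~\ref{lem:count}, at most $t(s-t)$ pairs are crossing when $s \geq 2t$.
This proves~\eqref{eq:key}.

If $n \geq t^2$, then $s \geq 2\sqrt{n} \geq 2t$.
So $s \geq t + \lceil n/t \rceil$, and~\eqref{eq:edges} gives the upper bound.

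For equality, fill a strip of $t$ rows with $n$ vertices, column by column and
  each column from the bottom.
The induced subgraph has $t + \lceil n/t \rceil$ segments.
Adjacent vertices are at most $t$ apart in the filling order,
  so the treewidth is at most $t$.
\end{proof}

\section{Pure Dynamic Programming for \gridmap{}}\label{sec:dp}

Let $0 < \ep < 1/2$ and $t = \lceil 1/(2\ep) \rceil$.
Then $t \geq 2$ and $1/t \leq 2\ep < 1/(t-1)$.
The circuit for the upper bound is:

\begin{mdframed}[nobreak=true]
\begin{enumerate}
  \item Partition $E$ into $2t$ classes.
        An edge between rows $i$ and $i+1$ is in row class $i \bmod t$.
        An edge between columns $i$ and $i+1$ is in column class $i \bmod t$.
  \item For each class:
    \begin{enumerate}
      \item Delete its edges, leaving strips of width at most $t$.
      \item Compute the optimum of each strip and add up the results.
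    \end{enumerate}
  \item Output the largest of the $2t$ sums.
\end{enumerate}
\end{mdframed}

\begin{proof}[of Theorem~\ref{thm:dp}, Part~1]
Scan a strip one cross-section at a time, always in the same direction.
The earlier neighbors of a vertex are among the $t$ vertices before it.
We keep a table of best values indexed by the labels of the last $t$ vertices,
  and each update takes $O(L^{t+1})$ gates.
The total size is $O(tN^2L^{t+1})$.

The circuit is sound because the deleted tables are nonnegative.
Some class contributes at most $\OPT/(2t) \leq \ep\OPT$ to an optimal
  assignment, so the output is at least $(1-\ep)\OPT$.
\end{proof}

For the lower bound, a \emph{parse tree} of a circuit is obtained by unfolding
  the circuit from its output, keeping both children of each sum and one child
  of each maximum.
The output of the circuit is the maximum, over its finitely many parse trees, of
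  the sum of the leaves.

We set every $\phi_v$ to zero and treat those inputs as constants.
A leaf $\psi_{uv}(p,q)$ \emph{belongs} to the edge $uv$, and it gives the label
  $p$ to $u$ and the label $q$ to $v$.
It \emph{agrees} with $\bm{x}$ if $(p,q) = (x_u,x_v)$.

\begin{lemma}\label{lem:parse}
  Suppose that a finite family of sound circuits achieves $1-\ep$.
  \begin{enumerate}
    \item No two leaves of a parse tree belong to the same edge or give
          different labels to the same vertex.
    \item For each assignment $\bm{x}$, some member has a parse tree
          $T_{\bm{x}}$ in which at least $(1-\ep)|E|$ leaves agree with
          $\bm{x}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
Two leaves violating the first claim are either copies of one table entry, or
  two entries that no assignment collects together.
Set these entries to $\lambda > 0$ and all others to zero.
Then $\OPT = \lambda$, while the leaves sum to at least $2\lambda$ plus a
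  constant.
For large $\lambda$ this contradicts soundness.

For the second claim, set the entries that agree with $\bm{x}$ to $\lambda$ and
  all others to zero.
Then $\OPT = \lambda|E|$.
A parse tree with $j$ agreeing leaves has value $\lambda j$ plus a constant.
There are finitely many parse trees, so letting $\lambda$ grow shows that one of
  them has $j \geq (1-\ep)|E|$.
\end{proof}

We will show that, for many assignments, the parse tree must fix $t+1$ labels at
  a single gate in each of $\Omega(N^2)$ regions of the grid.
Any one gate can do this for only a few assignments.

\begin{proof}[of Theorem~\ref{thm:dp}, Part~2]
For each $\bm{x}$, fix a tree $T_{\bm{x}}$ as in Lemma~\ref{lem:parse}.
Record the circuit it comes from and the set of edges of its agreeing leaves.
There are at most $2^{(a+2)N^2}$ possible records.
So some set $\mathcal{X}$, containing at least a $2^{-(a+2)N^2}$ fraction of all
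  assignments, shares one circuit and one edge set $F$.
Let $M$ be the size of this circuit.
We have $|E \setminus F| \leq \ep|E| \leq 2\ep N^2$.
For $\bm{x} \in \mathcal{X}$, each edge of $F$ has exactly one leaf in
  $T_{\bm{x}}$.

\medskip\noindent\emph{Many blocks keep treewidth $t$.}
Pack $\lfloor N/b \rfloor^2$ disjoint $b \times b$ blocks into the grid.
Call a block \emph{wide} if the edges of $F$ inside it form a graph of treewidth
  at least $t$.
For $b \geq t$, Corollary~\ref{cor:damage} shows that every other block contains
  at least $(b-t+1)^2/(t-1)$ edges of $E \setminus F$.
Fix $\beta$ with $2\ep < \beta < 1/(t-1)$, and fix $b$ large enough that this
  number is at least $\beta b^2$.
The number of wide blocks is then at least
\[
  \lfloor N/b \rfloor^2 - \frac{2\ep N^2}{\beta b^2} \;\geq\; \gamma N^2
  \qquad \text{for all } N \geq N_0,
\]
  where $\gamma > 0$ and $N_0 \geq 2$ depend only on $\ep$.

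\medskip\noindent\emph{A gate determines the labels on its boundary.}
An occurrence of a sum gate $g$ in $T_{\bm{x}}$, for $\bm{x} \in \mathcal{X}$,
  divides the tree into three parts: the subtree of the first child, the subtree
  of the second child, and the rest.
This partitions $F$ into sets $F_1, F_2, F_3$.
Given two occurrences of $g$, in $T_{\bm{x}}$ and in $T_{\bm{y}}$, we can take
  one part from the first and the other two parts from the second.
The result is again a parse tree.

If an edge of $F$ were in differently numbered parts at the two occurrences,
  one such tree would have two leaves belonging to that edge.
This is impossible by Lemma~\ref{lem:parse}, so the partition depends only on
  $g$.
Let $B_g$ be the set of vertices incident with edges in at least two of
  $F_1, F_2, F_3$.
If $v \in B_g$, one such tree has a leaf giving $v$ the label $x_v$ and another
  giving it $y_v$.
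Hence $x_v = y_v$.
Thus all assignments in $\mathcal{X}$ whose trees use $g$ agree on $B_g$.

\medskip\noindent\emph{Every wide block needs a large boundary.}
Say that $g$ \emph{serves} a block if $B_g$ contains at least $t+1$ vertices of
  the block.
Fix $\bm{x} \in \mathcal{X}$ and a wide block, and let $G$ be the graph formed
  by the edges of $F$ in that block.
For each vertex $v$ of $G$, take the smallest subtree of $T_{\bm{x}}$ containing
  the leaves of the edges of $G$ at $v$, and put $v$ in the bag of every node of
  this subtree.
This is a tree decomposition of $G$, so some bag has at least $t+1 \geq 3$
  vertices.

Choose a deepest node with such a bag.
It is not a leaf, since the bag of a leaf has at most two vertices.
It is not a maximum, since the bag of a maximum is contained in the bag of its
  only child.
So it is an occurrence of a sum gate $g$, and its bag is contained in $B_g$.
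Therefore every wide block is served by a gate of $T_{\bm{x}}$.

\medskip\noindent\emph{Counting gates.}
Draw $\bm{x}$ uniformly from $\mathcal{X}$.
Let $Q = L^{b^2}$ be the number of assignments to one block,
  and let $K = 2^{2(a+2)/\gamma}$.
Choose an inclusion-maximal set $I$ of wide blocks that has an assignment
  $\bm{z}$ with
\[
  \Pr[\bm{x}_I = \bm{z}] \geq (K/Q)^{|I|} .
\]
The empty set qualifies, so $I$ exists.
The size of $\mathcal{X}$ bounds this probability by
  $2^{(a+2)N^2} Q^{-|I|}$, so $|I| \leq \gamma N^2/2$.
Call the remaining wide blocks \emph{free}, and condition on
  $\bm{x}_I = \bm{z}$ from now on.
By maximality, each assignment to any $r \geq 1$ free blocks has probability at
  most $(K/Q)^r$.

Let $r_g$ be the number of free blocks that $g$ serves, and suppose
  $r_g \geq 1$.
If $T_{\bm{x}}$ uses $g$, then $\bm{x}$ has $t+1$ prescribed labels in each of
  these blocks.
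That leaves at most $(Q/L^{t+1})^{r_g}$ assignments to them.
So $T_{\bm{x}}$ uses $g$ with probability at most $\rho^{r_g}$,
  where $\rho = K/L^{t+1}$.

Every free block is served in every $T_{\bm{x}}$.
If $\rho \leq 1/2$, then $r\rho^r \leq \rho$ for all integers $r \geq 1$,
  and taking expectations gives
\[
  \frac{\gamma N^2}{2}
  \;\leq\; \sum_{g \,:\, r_g \geq 1} r_g\, \rho^{r_g}
  \;\leq\; M\rho .
\]
Hence $M \geq \gamma N^2 L^{t+1}/(2K)$.
If $\rho > 1/2$, counting input gates gives
  $M \geq |F| \geq N^2/2 \geq N^2L^{t+1}/(4K)$.
The theorem holds with $\kappa = \min\{2\gamma,1\}/(4K)$.
\end{proof}

\section{Discussion \& Conclusions}\label{sec:conclusions}

On large square grids, treewidth $t$ costs a $1/(2t)$ fraction of the edges or a
  $1/(2t+1)$ fraction of the vertices, up to boundary terms.
For pure dynamic programming, this fixes the cost of a $(1-\ep)$-approximation
  up to a factor that depends only on $\ep$.
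Choosing the deleted edges after seeing the instance does not change the
  exponent.

Theorem~\ref{thm:dp} does not apply to algorithms that make essential use of
  subtraction, rounding or fast matrix multiplication.
It also concerns arbitrary nonnegative tables, so structured models such as the
  Potts model may allow faster schemes.

We have not determined the exponent for general planar graphs.
The lower bound carries over, because grids are planar.
In the other direction, the pieces in~\cite{FLM} are $k$-outerplanar for
  $k = \lceil 1/\ep \rceil$, and so have treewidth at most
  $3k-1$~\cite{Bodlaender}.
The best coefficient of $1/\ep$ for pure dynamic programming on planar graphs
  therefore lies between $1/2$ and $3$.
We leave its value open, along with the analogues of Theorem~\ref{thm:main} for
  the triangular, eight-connected and three-dimensional grids.

\appendix
\section{Elided Proofs}

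\begin{proof}[of Corollary~\ref{cor:damage}]
The intact grid has $2N$ segments.
Deleting an edge adds one segment, and deleting a vertex adds at most two.
So the remaining graph has $n = N^2 - m$ vertices and $s \leq s'$ segments,
  where $s' = 2N + 2m + e \geq 2t$.
If $s \geq 2t$, then $n \leq t(s'-t)$ by~\eqref{eq:key}.
If $s < 2t$, then $n \leq s^2/4 \leq t^2 \leq t(s'-t)$ as well.
Rearranging gives $(2t+1)m + te \geq (N-t)^2$.

For the converse with edges, cut the grid after every $t$-th row.
This deletes at most $N^2/t$ edges and leaves strips of width at most $t$.

For vertices, group the points $(i,j)$ by $i-j$ modulo $2t+1$ and delete a
  smallest group.
Each remaining component lies in an infinite band of $2t$ consecutive diagonals.
Each level $i+j = \ell$ of the band has $t$ vertices, and edges join only
  consecutive levels.
Levels $\ell$ and $\ell+1$ together induce a path $p_1 q_1 \cdots p_t q_t$,
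  with $p_1, \ldots, p_t$ on level $\ell$.
Start from the bag $\{p_1, \ldots, p_t\}$.
Add $q_1$, drop $p_1$, add $q_2$, drop $p_2$, and continue until the bag is
  level $\ell+1$.
Repeating this gives a path decomposition of width $t$.
\end{proof}

\begin{proof}[of Corollary~\ref{cor:example}]
Use a label $0$, and one label for each set $F \subseteq E$ such that $(V,F)$
  has treewidth at most $t$.
Put $\psi_{uv}(0,0) = 1$ for every edge, $\psi_{uv}(F,F) = 1$ when $uv \in F$,
  and $\phi_v(F) = 1/N$ for every vertex and every such $F$.
All other entries are zero.
Labeling every vertex $0$ shows that $\OPT \geq 2N(N-1)$.

On a subgraph $(V,F)$ of treewidth at most $t$, labeling every vertex $F$
  maximizes all of the tables at once.
So an optimal $\bm{x}$ for this subgraph also maximizes each $\phi_v$,
  and never uses the label $0$.

Consider the edges of the whole grid that contribute to $H(\bm{x})$.
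Each component they form has a single label $F'$, and its edges lie in $F'$.
So they form a graph of treewidth at most $t$.
By Theorem~\ref{thm:main}, there are at most $(2 - 1/t)N^2$ of them.
Therefore
\[
  \frac{H(\bm{x})}{\OPT}
  \;\leq\; \frac{(2-1/t)N^2 + N}{2N(N-1)}
  \;=\; 1 - \frac{1}{2t} + \frac{3 - 1/t}{2(N-1)} ,
\]
  and the last term is at most $3/N$ because $N \geq 2$.
\end{proof}

\end{document}
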